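# Uniform Quadratic Convergence at Amortized Cubic Cost for Strongly Regular Nonlinear Second-Order Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a method for nonlinear second-order cone programs that minimizes the differentiable exact penalty function of Fukuda, Silva, and Fukushima, and whose quadratic rate does not deteriorate near a failure of strict complementarity. The analysis covers compact families of problems with Lipschitz Hessians. The iterates are assumed to stay in a compact set with no infeasible stationary points, in which feasible points are nondegenerate and KKT points satisfy the strong second-order sufficient condition. Convergence is then Q-quadratic with one constant for the whole family. Accuracy $\varepsilon$ takes at most $\log_2\log_2(1/\varepsilon)+C$ evaluations of the data and $C_0q^3\log_2\log_2(1/\varepsilon)+C$ real operations. Here $q$ is the total dimension, $C$ depends on the family, and $C_0$ is absolute. In contrast, on such a family with $r$ cones, the generalized Newton method can need $(r+1)\log_2\log_2(1/\varepsilon)-C$ iterations.

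**Key words.** nonlinear second-order cone program, exact penalty function, uniform convergence, low-rank update

**AMS subject classifications.** 49M15, 65K05, 90C60

## 1. Introduction

This paper deals with the *nonlinear second-order cone program*

$$\text{(SOCP)}\qquad \min\ f(x)\quad\text{subject to}\quad g(x)\in\mathcal K,\quad h(x)=0,$$

where $f\colon\mathbb R^n\to\mathbb R$, $g\colon\mathbb R^n\to\mathbb R^m$, and $h\colon\mathbb R^n\to\mathbb R^p$ have locally Lipschitz second derivatives. The cone is $\mathcal K\doteq\mathcal K_1\times\dots\times\mathcal K_r$, with $\mathcal K_i\doteq\{(z_0,\bar z)\in\mathbb R^{m_i}: z_0\ge\|\bar z\|\}$. We write $q\doteq n+m+p$.

Fukuda, Silva, and Fukushima [9] built a continuously differentiable exact penalty function $w_c$ for (SOCP). Their main result [9, Theorems 5.7 and 6.6] concerns a globalized generalized Newton method for $w_c$. For large $c$, it converges superlinearly to a nondegenerate KKT point satisfying the strong second-order sufficient condition. As in the earlier local method of [11], strict complementarity is not needed. Later work includes a globally exact modification of $w_c$ [5] and, for semidefinite programs, a corrected semismooth Newton method under weaker regularity conditions [8].

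These rates are asymptotic statements about a single problem. Their constants depend on the *margins* of the solution, that is, the absolute spectral values of $\lambda_i^*-g_i(x^*)$. Tiny positive margins arise as soon as a problem without strict complementarity is perturbed. The nonasymptotic rates for semismooth Newton methods in [1, 2] are linear or sublinear. The Josephy–Newton method is quadratically convergent uniformly under perturbations [6], but each of its steps asks for the exact solution of a conic complementarity problem.

We show that uniform quadratic convergence can be obtained at the amortized cost of a Newton step for a smooth system. Consider a compact family of problems satisfying the regularity conditions above on a compact set, and suppose that this set has no infeasible stationary points (Assumption 2.2). For runs that stay in the set, Theorem 6.3 gives
$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2$$
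with $C$ independent of the problem, and hence of its margins. It also bounds the work for accuracy $\varepsilon$ by $C_0q^3\log_2\log_2(1/\varepsilon)+C$ operations, where $C_0$ is absolute. The coefficient $C_0q^3$ involves neither the conditioning nor any further dependence on the number of cones. We know of no earlier method with both properties.

A new method is needed for this. Theorem 7.1 gives a family, adapted to the value of $c$, on which the Newton iteration of [9] needs $(r+1)\log_2\log_2(1/\varepsilon)-C$ steps. With dense factorizations, this is of order $q^4\log\log(1/\varepsilon)$ operations. We also make the words "for large $c$" explicit, through a computable threshold that the algorithm enforces.

Several ingredients have precedents. Our outer iteration is an inexact form of Robinson's Newton method [13]. Updating only the outdated part of an inverse goes back to Karmarkar [12], and lazy updates of a whole generalized Hessian appear in [2]. Counting iterations scale by scale recalls Vavasis and Ye [14]. Test functions for the penalty parameter are due to Glad and Polak [10], and explicit thresholds are known for Fletcher's function [7]. The new parts are the rule that decides when a cone is linearized again, its amortized analysis, and the lower bound.

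We do not weaken the regularity conditions of [9]. The constant $C$ comes from compactness and is not explicit. Operations are counted in exact real arithmetic, and no numerical experiments are reported.

In what follows, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $J$ denotes a Jacobian, and $\partial_B$ is the B-subdifferential. Section 2 collects preliminary material, section 3 treats the penalty parameter, and section 4 studies a local model of $\nabla w_c$. The method is stated in section 5 and analyzed in section 6. Section 7 contains the lower bound.

## 2. Preliminaries

The *spectral values* of $z=(z_0,\bar z)$ are $\sigma_\pm(z)\doteq z_0\pm\|\bar z\|$. They are $\sqrt2$-Lipschitz functions of $z$. If $\bar z=\|\bar z\|v$ with $\|v\|=1$, then $z=\sum_\pm\frac12\sigma_\pm(z)(1,\pm v)$. The projection $P_{\mathcal K_i}$ replaces $\sigma_\pm(z)$ by their positive parts. For $|\xi|\le1$ and $\|v\|=1$, let

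$$M(\xi,v)\doteq\frac12\begin{bmatrix}1&v^\top\\ v&(1+\xi)I-\xi vv^\top\end{bmatrix}.\tag{2.1}$$

This matrix has eigenvalue $1$ on $(1,v)$, eigenvalue $0$ on $(1,-v)$, and eigenvalue $(1+\xi)/2$ on the orthogonal complement of these two vectors.

By [9, Lemma 5.2], every $R\in\partial_BP_{\mathcal K_i}(z)$ is $0$, $I$, or of the form (2.1), so $0\preceq R\preceq I$. If $\sigma_+(z)>0$, then either $\sigma_-(z)\ge0$ and $R=I$, or $\sigma_-(z)\le0$ and $R=M(z_0/\|\bar z\|,\bar z/\|\bar z\|)$. Positive homogeneity gives $Rz=P_{\mathcal K_i}(z)$. The next lemma measures the error of this linearization at another point.

**Lemma 2.1.** *Let $R\in\partial_BP_{\mathcal K_i}(z)$ and $e\ge\|z-z^*\|$. Then*
$$\|Rz^*-P_{\mathcal K_i}(z^*)\|\le16\sum_\pm\min\Big\{|\sigma_\pm(z^*)|,\ \frac{e^2}{|\sigma_\pm(z^*)|}\Big\}\le32e,\tag{2.2}$$
*where a zero spectral value contributes zero.*

*Proof.* The second inequality is immediate. Put $E\doteq Rz^*-P_{\mathcal K_i}(z^*)$ and $a\doteq\max_\pm|\sigma_\pm(z^*)|$. For $R^*\in\partial_BP_{\mathcal K_i}(z^*)$ we have $E=(R-R^*)z^*$. Hence $\|E\|\le a$, which settles the case $a\le4e$.

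Let $a>4e$. If $m_i=1$, then $E=0$. Otherwise, note that replacing $(z,z^*,R)$ by $(-z,-z^*,I-R)$ does not change $E$. We may thus assume $\sigma_+(z^*)=a$, and then $\sigma_+(z)>0$. Write $\sigma\doteq\sigma_-(z^*)$. If $R=I$ and $\sigma_-(z)\ge0$, then $\|E\|\le\max\{-\sigma,0\}\le\sqrt2e$, and (2.2) follows.

In the remaining case, $R=M(\xi,v)$ with $\xi=z_0/\|\bar z\|$ and $v=\bar z/\|\bar z\|$, and $\sigma\le\sqrt2e$. Write $\bar z^*=\gamma v^*$ with $\|v^*\|=1$, so that $\gamma=(a-\sigma)/2\ge0.32a$. With $\cos\phi\doteq\langle v,v^*\rangle$, multiplication gives
$$Rz^*-\tfrac a2(1,v^*)=\tfrac12\gamma(1-\cos\phi)\,(-1,\xi v)+\tfrac12(z_0^*-\xi\gamma)\,(0,v-v^*).\tag{2.3}$$
Here $\|v-v^*\|\le2e/\gamma$ and $1-\cos\phi\le2e^2/\gamma^2$. Also,
$$|z_0^*-\xi\gamma|=|z_0^*-z_0+\xi(\|\bar z\|-\gamma)|\le\sqrt2e.$$
So (2.3) has norm at most $2\sqrt2e^2/\gamma\le9e^2/a$. It differs from $E$ by a vector of norm at most $\max\{\sigma,0\}\le\sqrt2e$, and (2.2) follows again. ∎

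We now recall the penalty function in a compact notation. Let $G\doteq(g,-h)$ and $L(x,\nu)\doteq f(x)-\langle G(x),\nu\rangle$. Let $P$ be the projection onto $\mathcal K\times\mathbb R^p$. Elements of $\partial_BP$ are block diagonal, with last block $I_p$. For $a\in\mathbb R^{m+p}$, let $\mathcal A(a)$ be the block diagonal matrix with blocks
$$\begin{bmatrix}a_{i0}&\bar a_i^\top\\ \bar a_i&a_{i0}I\end{bmatrix},\qquad i=1,\dots,r,$$
followed by a zero block of order $p$. Then $\mathcal A(a)b=\mathcal A(b)a$ and $\mathcal A(P(z)-z)P(z)=0$.

Fix $\zeta_1,\zeta_2>0$. Omitting the argument $x$, the feasibility measure and the multipliers estimate $\nu=(\lambda,\mu)$ are given by
$$\alpha\doteq\tfrac12\|P(-G)\|^2,\qquad N\doteq JG\,JG^\top+\zeta_1^2\mathcal A(G)^2+\zeta_2^2\alpha I,\qquad \nu\doteq N^{-1}JG\,\nabla f.$$
For $c>0$, put $z_c\doteq(\nu-cG)/\sqrt c$ and $y_c\doteq P(\nu/c-G)-\nu/c$. The penalty function is
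$$w_c\doteq f+\tfrac12\|P(z_c)\|^2-\tfrac1{2c}\|\nu\|^2,$$
and we set $w_c\doteq+\infty$ where $N$ is singular.

A feasible point $x$ is *nondegenerate* if $JG(x)\mathbb R^n+\big(\operatorname{lin}T_{\mathcal K}(g(x))\times\{0\}\big)=\mathbb R^{m+p}$. We use the following facts from [9, Propositions 3.3 and 6.1].

- The matrix $N$ is positive definite at infeasible points and at nondegenerate feasible points.
- Where $N$ is positive definite, $\nu$ is continuously differentiable, and $J\nu$ has an explicit formula in the first and second derivatives of the data.
- Such a point is a KKT point if and only if $\nabla w_c=0$ and $y_c=0$. In that case $\nu$ is its multiplier.

Let $\ell(x)\doteq\nabla_xL(x,\nu(x))$, $H(x)\doteq\nabla^2_{xx}L(x,\nu(x))$, and
$$D\doteq JG\,J\nu^\top-\zeta_1^2\mathcal A(G)\mathcal A(\nu),\qquad \tilde N_c\doteq JG\,JG^\top+\zeta_1^2\mathcal A(G)\mathcal A(G+y_c).$$
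Formulas (3.16), (3.13)–(3.14), (4.8), and (4.10) of [9] read
$$\nabla w_c=\ell+(J\nu-cJG)^\top y_c,\tag{2.4}$$
$$JG\,\ell=\zeta_1^2\mathcal A(G)^2\nu+\zeta_2^2\alpha\nu,\tag{2.5}$$
$$JG\,\nabla w_c=-(c\tilde N_c-D)y_c+\zeta_2^2\alpha\nu,\qquad \alpha\le\tfrac12\|y_c\|^2.\tag{2.6}$$
The Newton matrices of [9, (5.3)] are
$$V_c(x,R)\doteq H-\tfrac1cJ\nu^\top J\nu+Jz_c^\top R\,Jz_c,\tag{2.7}$$
with $R\in\partial_BP(z_c(x))$. We shall use (2.7) for other matrices $R$ as well.

At a KKT point, let $I_{BB}$ be the set of indices for which $g_i$ and $\lambda_i$ are both nonzero boundary points of $\mathcal K_i$. For $i\in I_{BB}$, put $\kappa_i\doteq\lambda_{i0}/g_{i0}$, and let $a_i^\perp$ denote the projection of $a_i$ onto $\{g_i,\lambda_i\}^\perp$. Let $Y\doteq Y_1\times\dots\times Y_r\times\mathbb R^p$, where
$$Y_i\doteq\begin{cases}\mathbb R^{m_i}&\text{if }\lambda_i\in\operatorname{int}\mathcal K_i,\\ (\lambda_{i0},-\bar\lambda_i)^\perp&\text{if }g_i=0\text{ and }\lambda_i\in\operatorname{bd}\mathcal K_i\setminus\{0\},\\ \mathbb R\lambda_i&\text{if }i\in I_{BB},\\ \{0\}&\text{if }\lambda_i=0.\end{cases}$$
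If $i\in I_{BB}$ and $a_i\perp\lambda_i$, then $\|\bar a_i\|^2-a_{i0}^2=\|a_i^\perp\|^2$. Hence the *strong second-order sufficient condition* [9, Assumption 5.6] takes the form
$$\langle Hd,d\rangle+\sum_{i\in I_{BB}}\kappa_i\|a_i^\perp\|^2>0\quad\text{whenever }d\ne0\text{ and }a\doteq JG\,d\perp Y.\tag{2.8}$$

**Assumption 2.2.** The set $X\subset\mathbb R^n$ is compact and lies in the interior of a closed ball $\Omega$. The family $\mathcal F$ consists of problems (SOCP) with the same dimensions and cone, and has the following properties.

(i) The data $(f,G)$ form a compact subset of $C^2(\Omega)$, and their second derivatives have a common Lipschitz constant on $\Omega$.

(ii) For each problem, every $x\in X$ with $\nabla\alpha(x)=0$ is feasible and nondegenerate.

(iii) For each problem, every KKT point in $X$ satisfies (2.8).

An example is the family of all problems $\min\{\frac12\langle Qx,x\rangle+\langle b,x\rangle:x\in\mathcal K\}$ with $I\preceq Q\preceq10I$ and $\|b\|\le1$. Its margins can be arbitrarily small.

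Assumption 2.2 is in force in sections 3–6. By (i) and (ii), $X$ has a compact neighborhood $X'\subset\Omega$ on which $N^{-1}$ is bounded uniformly over $\mathcal F$. Hence $\nu$, $\ell$, and their Jacobians are uniformly bounded, uniformly Lipschitz on balls in $X'$, and jointly continuous in the point and the problem.

The letters $C,C_1,C_2,\dots$ denote constants that depend only on $\mathcal F$, $X$, and the parameters of the method. The value of $C$ may change from line to line.

## 3. Choice of the penalty parameter

We begin with an explicit version of [9, Theorem 5.7].

**Proposition 3.1.** *Let $x^*$ be a nondegenerate KKT point satisfying (2.8), and let $c>\|N(x^*)^{-1}D(x^*)\|$. Then $V_c(x^*,R)$ is positive definite for all $R\in\partial_BP(z_c(x^*))$.*

*Proof.* All functions are evaluated at $x^*$. By [9, Lemma 5.3], the set $\partial_BP(z_t)$ depends on $t>0$ only through the blocks $i\in I_{BB}$. Such a block has eigenvalue $1$ on $\lambda_i$, eigenvalue $0$ on $g_i$, and eigenvalue $\kappa_i/(\kappa_i+t)$ on $\{g_i,\lambda_i\}^\perp$. So $R$ extends to a continuous family $R(t)\in\partial_BP(z_t)$, $t\ge c$. By the same lemma, $R(t)$ is the identity on $Y$.

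It suffices to show that $V_t\doteq V_t(x^*,R(t))$ is positive definite for large $t$ and nonsingular for all $t\ge c$. Given $d$, write $a\doteq JG\,d$ and $b\doteq J\nu\,d$.

For $t>1$, Young's inequality and $0\preceq R(t)\preceq I$ give
$$\langle V_td,d\rangle\ge\langle Hd,d\rangle+(t-\sqrt t)\Big(\|P_Ya\|^2+\sum_{i\in I_{BB}}\frac{\kappa_i\|a_i^\perp\|^2}{\kappa_i+t}\Big)-\frac{1+\sqrt t}{t}\|b\|^2.$$
Suppose that $\langle V_{t_j}d^j,d^j\rangle\le0$ with $\|d^j\|=1$ and $t_j\to\infty$. Any accumulation point of $\{d^j\}$ then violates (2.8). This proves the first claim.

Now let $t\ge c$ and $V_td=0$, and write $R$ for $R(t)$. Put
$$\dot z\doteq b-ta,\qquad \dot y\doteq(R\dot z-b)/t,\qquad \dot\ell\doteq Hd-JG^\top b,$$
so that $V_td=\dot\ell+(J\nu-tJG)^\top\dot y$. Differentiating $\mathcal A(P(z)-z)P(z)=0$ where possible and taking limits, we get $t\mathcal A(G)R\dot z+\mathcal A(\nu)(R-I)\dot z=0$. In other words,
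$$\mathcal A(G)(b+t\dot y)+\mathcal A(\nu)(a+\dot y)=0.$$
At $x^*$, the quantities $\ell$, $\mathcal A(G)\nu$, $\alpha$, and $\nabla\alpha$ vanish. Differentiating (2.5) therefore gives
$$JG\,\dot\ell=\zeta_1^2\mathcal A(G)\big(\mathcal A(G)b+\mathcal A(\nu)a\big).$$
Combining these relations yields $0=JG\,V_td=-(tN-D)\dot y$. Since $t>\|N^{-1}D\|$, we obtain $\dot y=0$, and then $\dot\ell=0$.

Consequently, $b=R\dot z$ and $ta=-(I-R)\dot z$. The latter shows that $a\perp Y$. Moreover,
$$\langle Hd,d\rangle=\langle a,b\rangle=-\tfrac1t\langle(I-R)\dot z,R\dot z\rangle\le-\sum_{i\in I_{BB}}\kappa_i\|a_i^\perp\|^2,$$
where we kept only the eigenspaces $\{g_i,\lambda_i\}^\perp$ of $R$. By (2.8), $d=0$. ∎

We call $c$ *admissible* at $x$ if
$$c>1+\|N(x)^{-1}D(x)\|\qquad\text{and}\qquad\|y_c(x)\|\le c\|\nabla w_c(x)\|.\tag{3.1}$$
The second inequality is the test of [9, (6.1)] with exponent $2$.

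**Proposition 3.2.** *There is $\hat c$ such that every $c\ge\hat c$ is admissible at every $x\in X$, for every problem in $\mathcal F$.*

*Proof.* The matrix $N^{-1}D$ is uniformly bounded, so only the second test can fail for large $c$. Suppose that it fails along convergent problems, points $x^j\to\hat x$, and parameters $c_j\to\infty$.

The vectors $y^j\doteq y_{c_j}(x^j)$ are nonzero and tend to $P(-G(\hat x))$. Dividing (2.4) by $c_j$ and taking limits gives $\nabla\alpha(\hat x)=0$. So $\hat x$ is feasible, $y^j\to0$, and $\tilde N_{c_j}-D/c_j\to N(\hat x)$. By (2.6), for large $j$,
$$c_j\|y^j\|\le C\big(\|\nabla w_{c_j}(x^j)\|+\|y^j\|^2\big)\le C\|y^j\|\big(1/c_j+\|y^j\|\big),$$
which is impossible. ∎

The algorithm will double an initial parameter until it is admissible. By Proposition 3.2, its values lie in a finite set $\mathcal C$ that does not depend on the problem.

## 4. A local model

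Given $x$ and $c$, put
$$z\doteq z_c(x),\qquad Z\doteq Jz_c(x),\qquad A\doteq H(x)-\tfrac1cJ\nu(x)^\top J\nu(x),\qquad \Lambda\doteq1+\|A\|_F+\|Z\|_F^2.$$
Our model of $\nabla w_c(x+d)$ keeps the projection and linearizes the smooth mappings:
$$F(d)\doteq\nabla w_c(x)+Ad+Z^\top\big[P(z+Zd)-P(z)\big].\tag{4.1}$$

A KKT point $x^*$ is called *$(c,\delta)$-regular* if the ball of radius $\delta$ around it lies in $X'$ and $V_c(x,R)\succeq\delta I$ whenever
$$\|x-x^*\|\le\delta,\qquad R\in\partial_BP(z'),\qquad\|z'-z_c(x^*)\|\le\delta.$$

**Lemma 4.1.** *For each $\delta>0$, there are $\delta_1>0$ and $C$ with the following property. Let $x^*$ be $(c,\delta)$-regular for a problem in $\mathcal F$, with $c\in\mathcal C$, and let $e\doteq\|x-x^*\|\le\delta_1$. Put $d^*\doteq x^*-x$ and $z^*\doteq z_c(x^*)$. Then:*

(a) $\|F(d^*)\|+\|z+Zd^*-z^*\|\le Ce^2$.

(b) *If $\|d\|,\|d'\|\le\delta_1$, then $F(d)-F(d')=\bar V(d-d')$ for a symmetric $\bar V$ with $\delta I\preceq\bar V\preceq\Lambda I\preceq CI$.*

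(c) *$e/C\le\|\nabla w_c(x)\|\le Ce$ and $e^2/C\le w_c(x)-w_c(x^*)\le Ce^2$.*

*Proof.* (a) By (2.4) and $J\ell=H-JG^\top J\nu$, we have
$$F(d)=\big[\ell(x)+J\ell(x)d\big]+Z^\top\big[P(z+Zd)-(\nu(x)+J\nu(x)d)/\sqrt c\,\big].$$
At $d=d^*$, the three Taylor polynomials in this formula equal $\ell(x^*)$, $z^*$, and $\nu(x^*)$ up to $Ce^2$. It remains to note that $\ell(x^*)=0$ and $P(z^*)=\nu(x^*)/\sqrt c$.

(b) By Clarke's mean value theorem [4, Proposition 2.6.5], $P(v)-P(v')=\bar R(v-v')$, where $\bar R$ is a convex combination of elements of $\partial_BP$ at points of $[v,v']$. Take $v=z+Zd$ and $v'=z+Zd'$. For small $\delta_1$, this segment is within $\delta$ of $z^*$, and $\bar V\doteq V_c(x,\bar R)$ has the required properties.

(c) By (a) and (b), $\|\nabla w_c(x)-\bar V(x-x^*)\|\le Ce^2$. After reducing $\delta_1$, this gives the first bounds and $\langle\nabla w_c(x),x-x^*\rangle\ge\delta e^2/2$. Integration along $[x^*,x]$ gives the others. ∎

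**Lemma 4.2.** *There is $\delta>0$ such that, for each $\delta'>0$, some $\eta_*>0$ has the following property for all problems in $\mathcal F$. If $c\in\mathcal C$ is admissible at $x\in X$ and $\|\nabla w_c(x)\|\le\eta_*$, then within distance $\delta'$ of $x$ there is a KKT point that is $(c',\delta)$-regular for all $c'\in\mathcal C$ with $c'\ge c$.*

*Proof.* Consider the triples formed by a problem in $\mathcal F$, a KKT point $\hat x\in X$ of it, and $c\in\mathcal C$ with $c\ge1+\|N(\hat x)^{-1}D(\hat x)\|$. They form a compact set. The mapping $\partial_BP$ is bounded and has a closed graph.

By Proposition 3.1, there is therefore $\delta>0$ such that, for each triple and each $c'\ge c$ in $\mathcal C$, the ball of radius $2\delta$ around $\hat x$ lies in $X'$ and $V_{c'}(x,R)\succeq\delta I$ for $R\in\partial_BP(z')$. This holds whenever the problem, $x$, and $z'$ are within $2\delta$ of the triple's problem, $\hat x$, and $z_{c'}(\hat x)$, respectively.

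Suppose that the conclusion fails for some $\delta'$. Then it fails along convergent problems and points $x^j\to\hat x$, with a fixed $c$ and $\nabla w_c(x^j)\to0$. By (3.1), the limit is one of the above triples.

By Lemma 4.1(c), $\hat x$ is a strict local minimizer of the limiting function $w_c$. The penalty functions converge uniformly on $X'$, so they have local minimizers $\tilde x^j\to\hat x$. At $\tilde x^j$, relation (2.6) gives $\|(c\tilde N_c-D)y_c\|\le C\|y_c\|^2$. Here $y_c\to0$, and the matrix tends to the nonsingular matrix $cN(\hat x)-D(\hat x)$. Thus $y_c(\tilde x^j)=0$ for large $j$.

So $\tilde x^j$ is a KKT point. For large $j$, it is $(c',\delta)$-regular and within $\delta'$ of $x^j$, a contradiction. ∎

## 5. The algorithm

The following procedure solves $F(d)=0$ approximately. For each cone, it stores a linearization $R_i$ and the residual $\tau_i$ at which that linearization was computed.

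**Procedure 5.1** (blockwise refreshing). The input is the model (4.1), with $\eta\doteq\|\nabla w_c(x)\|>0$, and a number $M\ge1$.

1. Set $\theta\doteq\log_2\log_2(4+1/\eta)$, $d\doteq0$, $\rho\doteq\eta$, and $\tau_i\doteq\eta$ for all $i$. Choose $R\in\partial_BP(z)$ and compute $W\doteq(A+Z^\top RZ)^{-1}$.
2. Set $v\doteq z+Zd$. *Refresh* each block $i$ for which $v_i$ has a spectral value $\sigma'$ with
$$\theta\rho\le|\sigma'|\le\tau_i^3/\rho^2.\tag{5.1}$$
That is, replace $R_i$ by an element of $\partial_BP_{\mathcal K_i}(v_i)$, set $\tau_i\doteq\rho$, and update $W$.
3. Compute
$$d^N\doteq-W\big(\nabla w_c(x)+Z^\top(Rz-P(z))\big),\qquad d^G\doteq d-F(d)/\Lambda.$$
Replace $d$ by whichever of the two gives the smaller $\|F\|$, and set $\rho^+\doteq\|F(d)\|$.
4. If $\rho^+\le\min\{M,\theta\}\eta^2$ or $\rho^+>(1-1/\theta)\rho$, return $d$. Otherwise, set $\rho\doteq\rho^+$ and go to step 2.

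If a singular matrix is met, the current $d$ is returned. One execution of steps 2–4 is called a *pass*.

The vector $d^N$ is the zero of (4.1) with $P(z+Zd)$ replaced by $R(z+Zd)$. In the first pass, it is the Newton direction of [9]. The left inequality in (5.1) prevents refreshing on account of a spectral value that cannot yet be told apart from zero. The right one postpones a refresh until $\log(|\sigma'|/\rho)$ has grown by a factor $3/2$.

**Algorithm 5.2** (a uniformly quadratic method for (SOCP)).

1. Choose $x^0\in\mathbb R^n$, $c>0$, and $M\ge1$. Set $k\doteq0$.
2. Double $c$ until it is admissible at $x^k$.
3. Set $\eta_k\doteq\|\nabla w_c(x^k)\|$. If $\eta_k=0$, stop.
4. Compute $d^k$ by Procedure 5.1 at $x^k$. If more than six passes were made, increase $M$ by one.
5. If $w_c(x^k+d^k)\le w_c(x^k)-\eta_k^3$, set $x^{k+1}\doteq x^k+d^k$. Otherwise, set $x^{k+1}\doteq x^k-t\nabla w_c(x^k)$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ for which $w_c(x^{k+1})\le w_c(x^k)-t\eta_k^2/2$.
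6. Increase $k$ by one and go to step 2.

If the algorithm stops, its last iterate is a KKT point, and we extend the sequence as a constant.

An *evaluation* returns $f$, $G$, and their first and second derivatives at one point. An *operation* is an arithmetic operation, comparison, square root, or logarithm. In operation counts, $O(\cdot)$ hides only absolute constants.

Given an evaluation, $w_c$, the model, and the first matrix $W$ cost $O(q^3)$ operations. So does (3.1), whose first inequality can be checked by a Cholesky factorization. A pass costs $O(q^2)$, apart from its refreshes. Refreshing block $i$ changes $W^{-1}$ by a matrix of rank at most $m_i$, so it costs $O(m_iq^2)$ by the Sherman–Morrison–Woodbury formula.

## 6. Convergence and cost

Fix $\delta$ from Lemma 4.2 and the corresponding $\delta_1$ from Lemma 4.1. In the next two lemmas, $x^*$ is $(c,\delta)$-regular with $c\in\mathcal C$, and Procedure 5.1 is called at a point with $\|x-x^*\|\le\delta_1$.

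We assume there that $\eta\le\eta_*$, where $\eta_*>0$ is sufficiently small and independent of the problem and of $M$. In particular, $\theta$ may be taken larger than any given constant.

The *margins* are the $2r$ numbers $|\sigma_\pm(z_i^*)|$, where $z^*=z_c(x^*)$. Given $\rho$, let $\underline\sigma$ be the largest margin not exceeding $2\theta\rho$, or $0$ if there is none. Let $\overline\sigma$ be the smallest margin exceeding $2\theta\rho$, or $\infty$ if there is none.

**Lemma 6.1.** *The procedure meets no singular matrix. There are $C_1,C_2>1$ such that every pass satisfies*
$$\rho^+\le(1-1/C_1)\rho\qquad\text{and}\qquad\rho^+\le C_2\max\big\{\eta^2,\ \underline\sigma,\ \rho(\rho/\overline\sigma)^{1/3}\big\}.\tag{6.1}$$
*The returned vector satisfies $\|x+d-x^*\|\le C\min\{M,\theta\}\eta^2$.*

*Proof.* By Lemma 4.1, $\|d^*\|\le C\eta$, and every $d$ with $\|d\|\le\delta_1$ satisfies
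$$\|d-d^*\|+\|z+Zd-z^*\|\le C_3\big(\|F(d)\|+\eta^2\big).\tag{6.2}$$
Each pass starts with $\eta^2\le\rho\le\eta$. Assume inductively that all vectors $d$ chosen so far have norm at most $\delta_1$.

By (6.2), each $R_i$ was computed at a point within $2C_3\tau_i\le2C_3\eta$ of $z_i^*$. Regularity of $x^*$ then gives $A+Z^\top RZ\succeq\delta I$, also between two refreshes. Put $E\doteq Rz^*-P(z^*)$. By Lemma 2.1,
$$\|E_i\|\le C\sum_\sigma\min\{\sigma,\tau_i^2/\sigma\}\le C\eta,\tag{6.3}$$
where the sum is over the two margins of block $i$.

With $v^\circ\doteq z+Zd^*$, the definition of $d^N$ gives
$$d^*-d^N=W\big(F(d^*)+Z^\top(Rv^\circ-P(v^\circ))\big).$$
Hence $\|d^N-d^*\|\le C(\|E\|+\eta^2)$ by Lemma 4.1(a). Both $d^N$ and $d^G$ thus have norm at most $C\eta\le\delta_1$, which completes the induction. Lemma 4.1(a) and (b) now yield
$$\|F(d^G)\|\le(1-\delta/\Lambda)\rho,\qquad\|F(d^N)\|\le C(\|E\|+\eta^2).$$
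This proves the first inequality in (6.1).

For the second, let $\sigma$ be a margin of block $i$, and let $\sigma'$ be the corresponding spectral value of $v_i$. For large $\theta$, (6.2) gives
$$\big||\sigma'|-\sigma\big|\le\theta\rho/2.\tag{6.4}$$
Suppose that $\sigma>2\theta\rho$. Then $\theta\rho\le|\sigma'|\le2\sigma$. After step 2, either $\tau_i=\rho$, or the right inequality in (5.1) has failed. In both cases $\tau_i^3\le2\sigma\rho^2$, and so $\tau_i^2/\sigma\le2\rho(\rho/\overline\sigma)^{1/3}$. Every other margin contributes at most $\underline\sigma$ to (6.3). This proves (6.1).

Finally, $\theta\ge C_1$, so the procedure can only return through the first test of step 4. The last assertion follows from (6.2). ∎

Call a margin $\sigma$ *intermediate* if $\eta^2<\sigma<\sqrt\eta$. Let $\omega$ be the sum of the block dimensions $m_i$ over all intermediate margins.

**Lemma 6.2.** *If $M\ge C_2$, the procedure makes at most $6+5\theta\omega$ passes. Otherwise, it makes at most $C$ further passes. In both cases, all its refreshes together cost $O(q^3+\theta\omega q^2)$ operations.*

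*Proof.* Classify each pass by the first of the three terms in (6.1) that attains the maximum.

*First term.* Such a pass ends with $\rho^+\le C_2\eta^2$. If $M\ge C_2$, it is the last pass. Otherwise, all later passes start with $\rho\in[\eta^2,C_2\eta^2]$, and the linear rate in (6.1) bounds their number by a constant.

*Second term.* Here $\eta^2<\underline\sigma\le2\theta\eta<\sqrt\eta$, so $\underline\sigma$ is intermediate. Fix its value $\sigma$. Each such pass starts with $\rho\ge\sigma/(2\theta)$ and ends with $\rho^+\le C_2\sigma$. By the linear rate, there are at most $2+C_1\ln(2\theta C_2)\le\theta$ of them.

*Third term.* Fix the value $\sigma$ of $\overline\sigma$. Since $\sigma/\rho>2\theta\ge C_2^{12}$, we have $\rho^+\le\rho(\rho/\sigma)^{1/4}$. Thus $\log_2(\sigma/\rho)$ is at least $1$ and is multiplied by at least $5/4$ in each such pass. It never decreases, and it is at most $\log_2(\sigma/\eta^2)$ when a pass starts.

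If $\sigma$ is intermediate, the number of these passes is at most
$$1+\log_{5/4}\big(2\log_2(1/\eta)\big)\le4\theta.$$
Otherwise, $\sigma$ is the smallest margin that is at least $\sqrt\eta$. Then $\log_2(\sigma/\eta^2)\le3\log_2(\sigma/\eta)$, and there are at most five such passes, because $(5/4)^5>3$. Adding the three counts gives the bounds on the passes.

Next, charge each refresh to a margin $\sigma$ whose spectral value $\sigma'$ satisfied (5.1). By (6.4), we have $\sigma\ge\theta\rho/2$ and $|\sigma'|\ge\hat\sigma\doteq\sigma/2$. In particular, $\sigma>\eta^2$ and $\log_2(\hat\sigma/\rho)\ge1$. The right inequality in (5.1) gives
$$\log_2(\hat\sigma/\rho)\ge\tfrac32\log_2(\hat\sigma/\tau_i).$$
Now $\tau_i$ is at most the residual at the previous refresh charged to the same margin. So $\log_2(\hat\sigma/\rho)$ grows by a factor of at least $3/2$ between consecutive charges.

As above, an intermediate margin is charged at most $4\theta$ times. If $\sigma\ge\sqrt\eta$, then $\log_2(\hat\sigma/\eta^2)\le4\log_2(\hat\sigma/\eta)$, and $\sigma$ is charged at most four times. Each refresh costs $O(m_iq^2)$, and $\sum_im_i\le q$. ∎

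A single call may thus be expensive. The point of the next proof is that each margin is intermediate in only a few calls.

**Theorem 6.3.** *Let Assumption 2.2 hold, and fix the initial values of $c$ and $M$. There is a constant $C$ such that, for every problem in $\mathcal F$, every sequence $\{x^k\}\subset X$ generated by Algorithm 5.2 converges to a KKT point $x^*$ and has the following properties.*

(a) *$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2$ for all $k\ge0$.*

(b) *For each $\varepsilon\in(0,1/4]$, an iterate with $\|x^k-x^*\|\le\varepsilon$ is reached within $\log_2\log_2(1/\varepsilon)+C$ iterations and as many evaluations.*

(c) *It is reached within $C_0q^3\log_2\log_2(1/\varepsilon)+C$ operations, where $C_0$ is an absolute constant.*

*Proof.* Take $\eta_*$ small enough for Lemmas 6.1 and 6.2, for Lemma 4.2 with $\delta'=\delta_1$, and for the estimates below. Let $k_0$ be the first index with $\eta_{k_0}\le\eta_*$.

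We first bound the work before $k_0$. The gradient $\nabla w_c$ is uniformly bounded and Lipschitz near $X$ for $c\in\mathcal C$, so backtracking ends with $t\ge1/C$. Each iteration with $\eta_k>\eta_*$ therefore lowers $w_c$ by at least $\min\{\eta_*^3,\eta_*^2/C\}$. The parameter changes fewer than $|\mathcal C|$ times, and $w_c$ is uniformly bounded on $X$. Hence $k_0\le C$.

In these iterations $\theta$ is bounded, so step 4 of the procedure bounds the number of passes. Their total cost is at most $C$, and so is the cost of all doublings of $c$ in the run.

Let $x^*$ be the KKT point given by Lemma 4.2 at $x^{k_0}$. It is regular for all later values of $c$. Write $e_k\doteq\|x^k-x^*\|$, and let $\theta_k$, $\omega_k$, and $M_k$ refer to the $k$th call of the procedure.

Suppose that $k\ge k_0$, $e_k\le\delta_1$, and $0<\eta_k\le\eta_*$. Lemma 6.1 gives
$$\|x^k+d^k-x^*\|\le C\min\{M_k,\theta_k\}\,\eta_k^2\le\delta_1.\tag{6.5}$$
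By Lemma 4.1(c),
$$w_c(x^k)-w_c(x^k+d^k)\ge\eta_k^2/C-C\theta_k^2\eta_k^4\ge\eta_k^3.$$
So $x^{k+1}=x^k+d^k$, and the iteration needs a single evaluation. Applying Lemma 4.1(c) with the next value of $c$ yields
$$\eta_{k+1}\le Ce_{k+1}\le\eta_k^{3/2}.\tag{6.6}$$
By induction, these relations hold for all $k\ge k_0$ until the algorithm stops. In particular, $x^k\to x^*$.

Next, we count intermediate margins. By complementarity [9, Lemma 5.1], each spectral value of a block of $z_c(x^*)$ is a fixed number times $\sqrt c$ or $1/\sqrt c$. A margin therefore stays within a constant factor of its value $\sigma^0$ for the initial $c$. If it is intermediate at iteration $k\ge k_0$, then
$$\eta_k^3<\sigma^0<\eta_k^{1/3}.$$
This confines $\log(1/\eta_k)$ to an interval whose endpoints have ratio $9$. By (6.6) and $(3/2)^6>9$, it can happen for at most six indices $k$. Thus
$$\sum_{k\ge k_0}\omega_k\le12m,\tag{6.7}$$
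and $\omega_k>0$ for at most $12r$ indices $k\ge k_0$.

By Lemma 6.2, $M$ increases at an iteration $k\ge k_0$ only if $\omega_k>0$ or $M_k<C_2$. Hence $M_k\le C$ for all $k$. Now (6.5) and Lemma 4.1(c) prove (a) for $k\ge k_0$. For $k<k_0$, we have $\eta_k>\eta_*$, while $\nabla w_c(x^*)=0$ for every $c$. So $e_k\ge1/C$, and (a) holds because $X$ is bounded.

Let $C_4$ be the constant in (a). By (6.6), there is $k_1\le C$ with $k_1\ge k_0$ and $C_4e_{k_1}\le1/2$. Then $C_4e_{k_1+j}\le2^{-2^j}$, which proves (b).

For (c), put $T\doteq\log_2\log_2(1/\varepsilon)$, and let $K$ be the first index $k\ge k_0$ with $e_k\le\varepsilon$. Then $K\le T+C$. For $k_0\le k<K$, we have $\eta_k\ge\varepsilon/C$, and so $\theta_k\le T+C$.

By Lemma 6.2, iteration $k$ costs $O(q^3+\theta_k\omega_kq^2)$ operations. The only exceptions are iterations with $M_k<C_2$ and more than six passes. There are at most $C_2$ of these, and each has an extra cost of at most $C$. Using (6.7), the total is
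$$O\big(Kq^3+(T+C)\,mq^2\big)+C\le C_0q^3T+C.\qquad∎$$

The argument that bounds $k_0$ works for any threshold and does not use Assumption 2.2(iii). Without (iii), we therefore still have $\eta_k\to0$, and by (3.1) every accumulation point of a run in $X$ is a KKT point.

The theorem also covers the situation of [9, Theorem 6.6] when the Hessians are locally Lipschitz. At a local minimizer, nondegeneracy and (2.8) together are equivalent to strong regularity [3]. Assumption 2.2 then holds for that problem on a small ball around the minimizer, so the theorem applies to the tail of any run converging to it.

## 7. A lower bound for the generalized Newton method

The iteration of [9], with a fixed parameter and arbitrary step-sizes, is
$$x^{k+1}\doteq x^k-t_kV_c(x^k,R_k)^{-1}\nabla w_c(x^k),\qquad R_k\in\partial_BP(z_c(x^k)),\quad t_k\in(0,1].\tag{7.1}$$
We show that it does not satisfy Theorem 6.3(b).

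**Theorem 7.1.** *Let $r\ge1$, $m_1=\dots=m_r=3$, $n=3r$, and $p=0$. For each sufficiently large $c$, there are $X$ and $\mathcal F$ satisfying Assumption 2.2, and a constant $C$, with the following properties.*

(a) *Each problem has a unique KKT point $x^*$ in $X$. Throughout $X$, the parameter $c$ is admissible and the Newton matrices are uniformly positive definite.*

(b) *For each small $\varepsilon>0$, there are a problem in $\mathcal F$ and a starting point for which every sequence (7.1) stays in $X$ and satisfies*
$$\|x^k-x^*\|>\varepsilon\qquad\text{for all }k\le(r+1)\log_2\log_2(1/\varepsilon)-C.$$

*Proof.* In this proof, $O(\cdot)$ hides constants that depend only on $r$, $\zeta_1$, and $\zeta_2$. Let $\beta>0$ be small and $X\doteq\{x:\|x\|\le\beta^3\}$. Let $b\in\mathbb R^{3r}$ have all blocks equal to $(1,0,2)$, and put $B\doteq\beta^2I+\beta bb^\top$.

For $\gamma_1,\dots,\gamma_r\in[0,\beta^3/(2r)]$, define
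$$x_i^*\doteq\tfrac{\gamma_i}2(1,-1,0),\qquad\lambda_i^*\doteq\tfrac{\gamma_i}2(1,1,0),\qquad u\doteq x-x^*,$$
$$\varphi(x)\doteq\langle\lambda^*,u\rangle+\tfrac12\langle(I-B)u,u\rangle-\tfrac13\langle b,u\rangle^3.$$
The family consists of the problems with $f=c\varphi$ and $g(x)=x$. Since $\varphi$ is strongly convex on $X$, Assumption 2.2 holds and $x^*$ is the only KKT point in $X$.

Passing from objective $\varphi$ and parameter $1$ to objective $c\varphi$ and parameter $c$ multiplies $w$, $V$, and $D$ by $c$. It leaves $N$, $y$, and the iteration (7.1) unchanged. We therefore compute with objective $\varphi$ and parameter $1$, drop the subscript, and write $e\doteq\|u\|$.

Let $\psi\doteq\nu-\nabla\varphi=(N^{-1}-I)\nabla\varphi$. The mapping $N-I$ is positively homogeneous of degree two with a Lipschitz derivative, and $\nabla\varphi=O(\beta^3)$ on $X$. Hence $J\psi=O(\beta^6)$, and $J\psi$ has Lipschitz constant $O(\beta^3)$. Also, $\psi(x^*)=0$. It follows that
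$$J\nu=I-B+O(\beta^3),\qquad Jz=-B+O(\beta^3),\qquad\|Jz^{-1}\|\le2/\beta^2,$$
$$\nabla w=-\psi+Jz^\top y,\qquad V=-J\psi+Jz^\top(RJz-J\nu).$$

We obtain $V\succeq B-B^2+O(\beta^3)\succeq\frac12\beta^2I$ from (2.7), and $\|N^{-1}D\|\le1-\beta^2/2$. Moreover, $y=-u+O(\beta e)$, so $\|\nabla w\|\ge\frac14\beta^2\|y\|$. After scaling, these bounds prove (a) for $c>2/\beta^2$.

We turn to (b). Let $u^+\doteq u-V^{-1}\nabla w$, $s(u)\doteq-\langle b,u\rangle$, and $E\doteq Rz^*-P(z^*)$, where $z_i^*=(0,\gamma_i,0)$. Since $g$ is linear and $P(z^*)=\lambda^*$,
$$y-(RJz-J\nu)u=E+(R-I)(\nu-\lambda^*-J\nu\,u)=\mathcal E+O(\beta^3e^2),$$
where
$$\mathcal E\doteq E-s(u)^2(I-R)b.$$
Also, $V=-Jz^\top(I+O(\beta))$ and $J\psi\,u-\psi=O(\beta^3e^2)$. Therefore,
$$u^+=(I+O(\beta))\big(\mathcal E+O(\beta e^2)\big).\tag{7.2}$$

Suppose that $u$ lies in the convex cone $\mathcal U\doteq\{u\ne0:s(u)\ge\|u\|/30\}$, and write $s=s(u)$. Then
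$$z-z^*=-Bu+O(\beta^3e)=\beta s\,(b+O(\beta)).$$
Fix a block, and write $\bar z_i=\|\bar z_i\|v$ with $v=(\cos\phi,\sin\phi)$. The ratio $\chi$ of the first to the third entry of $z_i$ lies in $[1/3,2/3]$. So $R_i=M(\xi,v)$ with $\xi=\chi\sin\phi$, and (2.3) gives
$$E_i=-\tfrac{\gamma_i}2\big(1-\cos\phi,\ -\chi\sin^3\phi,\ \chi\sin^2\phi\cos\phi\big).$$
Using $\sin^2\phi\le2(1-\cos\phi)$ and $\cos\phi(1+\cos\phi)\ge-1/4$, we get
$$-\langle b_i,E_i\rangle=\tfrac{\gamma_i}2(1-\cos\phi)\big(1+2\chi\cos\phi(1+\cos\phi)\big)\ge\tfrac{\gamma_i}3(1-\cos\phi)\ge\tfrac13\|E_i\|.$$

The matrix $I-R_i$ has eigenvalues at least $1/6$ on $(1,v)^\perp$. The squared distance from $b_i$ to $\mathbb R(1,v)$ is at least $1/2$. Thus
$$\langle b_i,(I-R_i)b_i\rangle\ge\tfrac1{12}\ge\tfrac1{27}\|(I-R_i)b_i\|.$$
Summing over the blocks gives $s(\mathcal E)\ge\|\mathcal E\|/27$ and $s(\mathcal E)\ge s^2/12$.

In particular, $e^2=O(\|\mathcal E\|)$, and (7.2) becomes $u^+=\mathcal E+O(\beta\|\mathcal E\|)$. For small $\beta$, it follows that $u^+\in\mathcal U$ and $s(u^+)\ge s(\mathcal E)/2$. By Lemma 2.1, $\|\mathcal E\|=O(\beta e)$, so also $\|u^+\|\le e$.

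Now fix $\beta$, and put $\gamma_0\doteq1$. In block $i$ we have
$$1-\cos\phi\ge\tfrac12\sin^2\phi\ge\frac{\beta^2s^2}{2(\gamma_i+3\beta s)^2}.$$
Hence there is $\varrho\in(0,1/\|b\|)$, independent of the problem, such that
$$s(u^+)\ge\varrho\min\{\gamma_i,\ s(u)^2/\gamma_i\}\qquad\text{for all }i\in\{0,\dots,r\}\text{ with }\gamma_i>0.\tag{7.3}$$
The right-hand side is at most $s(u)$, and $s$ is linear. So (7.3), membership in $\mathcal U$, and the bound $\|u^+\|\le e$ all remain true for the damped step $(1-t)u+tu^+$.

Take $\gamma_i\doteq\varepsilon^{i/(r+1)}$ for $i=1,\dots,r+1$, and start from $u^0\doteq-\beta^3b/(2\|b\|)$. The iterates stay in $X$. Write $s_k\doteq s(x^k-x^*)$, and reduce $\varrho$ so that $s_0\ge\varrho$.

Let $j$ be the largest integer with $\varrho^{2^{j+1}}\ge\varepsilon^{1/(r+1)}$. Then $j\ge\log_2\log_2(1/\varepsilon)-C$. If $s_k\ge\varrho\gamma_i$ for some $i\le r$, then (7.3) gives
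$$s_{k+l}\ge\varrho^{2^{l+1}-1}\gamma_i\ge\gamma_{i+1}/\varrho,\qquad l=0,\dots,j.$$
Applying this for $i=0,\dots,r$ in turn shows that $s_k\ge\varepsilon/\varrho$ for all $k\le(r+1)j$. For these indices, $\|x^k-x^*\|\ge s_k/\|b\|>\varepsilon$. ∎

Started with the same $c$, Algorithm 5.2 keeps this value as long as it stays in $X$. On this family, the two methods therefore minimize the same function.

## 8. Conclusions

Under Assumption 2.2, and for runs that stay in $X$, the exact penalty function of [9] can be minimized with a Q-quadratic rate that is uniform in the margins. Each doubling of the number of correct digits has an amortized cost of $O(q^3)$ operations, up to an additive constant for the whole run. The generalized Newton method can need $r+1$ times as many iterations. It remains open to find explicit bounds for the additive constant, to understand the procedure in floating-point arithmetic, and to treat semidefinite cones, where a single block carries many margins.
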